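# MCMC-SAEM converges without an exponential family and without a continuous M-step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuhn and Lavielle (2004) proved that the stochastic approximation EM algorithm (SAEM), coupled with an MCMC procedure, converges when the complete likelihood is a curved exponential family and the M-step is a smooth function of the sufficient statistic. We remove both assumptions. Under a minorization condition on the sampler and a Hölder condition, the likelihood converges almost surely along every relatively compact trajectory, and the iterates approach the fixed points of EM. The M-step may have several solutions and may choose among them arbitrarily. No concavity or Sard-type condition is used, and the missing data need not be bounded. A second theorem, for samplers without minorization, contains the theorem of Kuhn and Lavielle. We apply the results to a nonlinear mixed effects model, to robust deconvolution and to change-points.

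**Mathematics Subject Classification.** 62F10, 62L20, 65C40.

**Keywords and phrases.** EM algorithm, SAEM algorithm, MCMC algorithm, non-exponential models, regeneration.

## 1. Introduction

In mixed effects models, deconvolution and many other problems, the observation $y$ is only part of a complete vector $(y,z)$. The complete likelihood $f(y,z;\theta)$ is explicit, but the likelihood of $y$ is an intractable integral.

The EM algorithm [9] repeatedly maximizes the conditional expectation of $\log f$. The SAEM algorithm of Delyon, Lavielle and Moulines [8] replaces this expectation by a running average over simulated data:
$$
Q_k(\theta)=(1-\gamma_k)Q_{k-1}(\theta)+\gamma_k\log f(y,z_k;\theta),\qquad \theta_{k+1}\in\operatorname*{Argmax}_{\Theta}Q_k. \tag{1}
$$
Kuhn and Lavielle [13, Th. 1] proved convergence when $z_k$ is produced by a Markov transition that depends on $\theta_k$. Although (1) makes sense for any model, their theorem requires that $\log f=\langle \tilde S(y,z),\phi(\theta)\rangle-\psi(\theta)$. It also requires that $\theta_{k+1}=\widehat\theta(s_k)$, where $s_k$ is the averaged statistic and $\widehat\theta$ is smooth.

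Later work has treated unbounded missing data [1], expanding projections [2], subgeometric samplers [7] and biased samplers [11]. To our knowledge, all the convergence theorems for SAEM keep the exponential form, a limitation stressed in [3, 6]. Outside this class, one can enlarge the model so that it becomes exponential, which changes the estimator [6], or switch to a gradient algorithm [3].

This paper proves convergence of (1) itself. There are two difficulties. First, the state $Q_k$ is infinite-dimensional. Second, $Q_k$ is generally not concave, so its maximizer can jump at any iteration, however small $\gamma_k$ is. The Markov kernel and its target then jump too, and the usual Poisson equation argument fails. We give an example in which these jumps prevent convergence. We then prove that they die out under a minorization condition, because each jump contributes to the growth of $\max Q_k$, and this growth is limited by the likelihood.

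Related results do not cover this situation. Fort *et al.* [10] allow discontinuous updates but require kernels that are Hölder in the state of the algorithm. Andrieu and Vihola [2] handle non-smooth kernels by randomizing the step sizes. Stochastic majorization-minimization [14, 15] averages functions as (1) does, but the law of the data does not depend on the iterate, and strong convexity or regularization prevents jumps. The survey [5, Sect. 6.2] lists kernels driven by discontinuous or set-valued decision rules as an open direction.

Section 2 describes the algorithm and Section 3 gives the convergence results. The applications in Section 4 include the growth model used in [3] as an example outside the exponential family. Two technical lemmas are proved in the appendix.

## 2. The SAEM algorithm for a general model

### 2.1. The model and the fixed points of EM

The observation $y$ is fixed. The missing data belong to a measurable space $\mathcal Z$ with a $\sigma$-finite measure $\mu$. The set $\Theta\subset\mathbb R^p$ is open or closed. We suppose that $f$ is positive and $\mu$-integrable in $z$, and set
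$$
\ell_\theta(z)=\log f(y,z;\theta),\qquad l(\theta)=\log\int e^{\ell_\theta}\,d\mu,\qquad p_\theta=e^{\ell_\theta-l(\theta)}\mu,\qquad Q(\theta|\theta')=p_{\theta'}(\ell_\theta).
$$
Any factor of $f$ that does not depend on $\theta$ may be absorbed into $\mu$. With $\mathrm{KL}(\theta',\theta)=p_{\theta'}(\log (dp_{\theta'}/dp_\theta))\ge0$, we have
$$
Q(\theta|\theta')-Q(\theta'|\theta')=l(\theta)-l(\theta')-\mathrm{KL}(\theta',\theta). \tag{2}
$$

The set of fixed points of EM is
$$
\mathcal M=\{\theta\in\Theta:\ \theta\text{ maximizes }Q(\cdot|\theta)\text{ on }\Theta\}.
$$
If $\theta^*\in\mathcal M$ is interior to $\Theta$, and $l$ and $Q(\cdot|\theta^*)$ are differentiable at $\theta^*$, then (2) gives $\partial_\theta l(\theta^*)=0$.

Fix a measurable function $W\ge1$ on $\mathcal Z$, and write $\|u\|_W=\sup|u|/W$. We replace the exponential form by the following assumption.

- **(M1')** Each $\|\ell_\theta\|_W$ is finite, and $\theta\mapsto\ell_\theta$ is Lipschitz for $\|\cdot\|_W$ on compact subsets of $\Theta$.

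### 2.2. Coupling with MCMC

Let $(\Pi_\theta)$ be a measurable family of Markov kernels with $p_\theta\Pi_\theta=p_\theta$. Start from any $z_0$, any $\theta_1$ and any continuous function $Q_0$. Iteration $k$ has three steps.

- *Simulation*: draw $z_k$ from $\Pi_{\theta_k}(z_{k-1},\cdot)$.
- *Stochastic approximation*: compute $Q_k$ by (1).
- *Maximization*: choose a global maximizer $\theta_{k+1}$ of $Q_k$.

We only assume that a maximizer exists and that the choice is measurable for $\mathcal F_k=\sigma(z_1,\dots,z_k)$. Kernels are compared by means of
$$
\delta(\theta,\theta')=\sup_{\|u\|_W\le1}\|\Pi_\theta u-\Pi_{\theta'}u\|_{W^2}.
$$

- **(SAEM1)** $\gamma_k\in[0,1]$, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.
- **(SAEM3'')** On each compact subset of $\Theta$, uniformly in $\theta$:
  1. for each integer $m\ge1$, $\Pi_\theta W^m\le\lambda_mW^m+b_m$ with $\lambda_m<1$ and $b_m<\infty$;
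  2. $\|\Pi_\theta^ru-p_\theta u\|_W\le\rho_r\|u\|_W$ for all $u$, with $\rho_r\to0$;
  3. $\delta(\theta,\theta')\to0$ as $|\theta-\theta'|\to0$.

For $W\equiv1$, the first condition is void and the second is uniform ergodicity.

Under these assumptions $p_\theta(W^m)\le b_m/(1-\lambda_m)$. Jensen's inequality gives
$$
p_{\theta'}(\ell_\theta-\ell_{\theta'})\le l(\theta)-l(\theta')\le p_\theta(\ell_\theta-\ell_{\theta'}).
$$
Hence $|l(\theta)-l(\theta')|$ and $\mathrm{KL}(\theta',\theta)$ are $O(|\theta-\theta'|)$ on compact sets. By Pinsker's inequality and the moment bound, $\int W\,d|p_\theta-p_{\theta'}|\to0$ as $\theta'\to\theta$. Thus $l$, $Q$ and $\mathrm{KL}$ are continuous, and $\mathcal M$ is closed in $\Theta$.

We denote by **(C)** the event that $(\theta_k)$ stays in a compact subset of $\Theta$. It is certain when $\Theta$ is compact.

## 3. Convergence results

Fix a set $B$ with $\mu(B)>0$ on which $W$ is bounded. The densities $dp_\theta/d\mu$ are bounded below on $B$, locally uniformly in $\theta$, so $\mu(B)<\infty$. Define the pseudometric
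$$
d(\theta,\theta')=\inf_{c\in\mathbb R}\int_B|\ell_\theta-\ell_{\theta'}-c|\,d\mu .
$$
On compact sets, (M1') and Pinsker's inequality give
$$
d(\theta,\theta')\le C|\theta-\theta'|,\qquad d(\theta,\theta')^2\le C\,\mathrm{KL}(\theta,\theta'). \tag{3}
$$

The main theorem uses the following assumptions, for some $\kappa\in(2/3,1]$.

- **(SAEM4)** On each compact subset of $\Theta$, there is $\varepsilon_0>0$ such that $\Pi_\theta(z,\cdot)\ge\varepsilon_0p_\theta$ for all $z$.
- **(SAEM5)** On each compact subset of $\Theta$,
$$
\inf_{c\in\mathbb R}\|\ell_\theta-\ell_{\theta'}-c\|_W+\delta(\theta,\theta')\le C\,d(\theta,\theta')^\kappa .
$$
- **(SAEM1')** $\gamma_k\in(0,1]$, $\ 0\le\gamma_{k+1}^{-1}-\gamma_k^{-1}\le1$ for large $k$, and $\gamma_k=O(k^{-q})$ for some $q>(2-\kappa)/(3-\kappa)$.

Assumption (SAEM1') implies (SAEM1) and forces $q\le1$. In all our applications $\kappa$ equals 1 or is arbitrarily close to 1, so every sequence $k^{-q}$ with $1/2<q\le1$ is allowed.

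**Theorem 1.** *Assume* (M1'), (SAEM1'), (SAEM3''), (SAEM4) *and* (SAEM5). *Take any initialization and any rule for choosing the maximizers. Then, almost surely on* (C), *the sequence $l(\theta_k)$ converges, $\mathrm{KL}(\theta_k,\theta_{k+1})\to0$, and $\operatorname{dist}(\theta_k,\mathcal M)\to0$.*

The additional assumptions are unnecessary when the maximizer is known to move slowly and a Sard-type condition holds. Let **(U)** be the event that
$$
\theta_{k'+1}-\theta_{k+1}\to0\quad\text{whenever}\quad k\to\infty,\ \ k'\ge k,\ \ \sum_{k<i\le k'}\gamma_i\to0 .
$$

**Theorem 2.** *Assume* (M1'), (SAEM1) *and* (SAEM3''), *and that $l(\mathcal M)$ has empty interior. Then, almost surely on the intersection of* (C) *and* (U), *the sequence $l(\theta_k)$ converges and $\operatorname{dist}(\theta_k,\mathcal M)\to0$. Moreover, almost surely on* (C), *the event* (U) *holds if each locally uniform limit point of $(Q_k)$ has at most one maximizer.*

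**Remarks:**

- *Theorem 2 contains Theorem 1 of* [13]. Take for $\mathcal Z$ the compact state space of [13], with $W\equiv1$ and $Q_0=\langle s_0,\phi\rangle-\psi$. The assumptions of [13] give (M1') and (SAEM3''), and make every point of $\mathcal M$ stationary. They also give (C) and (U), since $s_k$ stays in a compact set, $|s_k-s_{k-1}|\le C\gamma_k$, and $\widehat\theta$ is continuous.

  It remains to consider $l(\mathcal M)$. Let $\theta\in\mathcal M$ and $s=p_\theta(\tilde S)$. Both $\phi(\theta)$ and $\phi(\widehat\theta(s))$ equal the gradient at $s$ of the differentiable function $s'\mapsto\max(\langle s',\phi\rangle-\psi)$. Both parameters attain the maximum at $s$, so they define the same complete likelihood. Thus $\widehat\theta(s)\in\mathcal M$, and $l(\theta)$ is a critical value of $l\circ\widehat\theta$. Sard's theorem applies under the smoothness assumption (SAEM2) of [13], as in [8].

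- *Uniform ergodicity cannot replace* (SAEM4) *in Theorem 1, and* (U) *cannot be dropped from Theorem 2.* The following example is in the spirit of the counterexamples for adaptive MCMC [19]. Let $\Theta=\mathbb R$, let $\mathcal Z=\{1,2,3\}$ carry the counting measure, and put
$$
\ell_\theta(z)=-(\theta^2-1)^2+\mathbb 1_{\{z=3\}}\log h(\theta),\qquad h(\theta)=\tfrac12+\tfrac14\tanh\theta .
$$
Let $P_\theta$ send 1 to 2, send 3 to 1, and send 2 to 3 with probability $h(\theta)$ and to 1 otherwise. Let $P'_\theta$ be the same kernel with states 1 and 2 exchanged. Both preserve $p_\theta\propto(1,1,h(\theta))$. Set $\Pi_\theta=\chi P_\theta+(1-\chi)P'_\theta$, where $\chi=(1+\sin(\pi\theta/2))/2$.

  The entries of $\Pi_\theta^5$ are bounded away from zero, and $d(\theta,\theta')=|\log h(\theta)-\log h(\theta')|$ for $B=\mathcal Z$. So (M1'), (SAEM3'') and (SAEM5) hold with $\kappa=1$. Start from $z_0=1$ and $Q_0(\theta)=-(\theta^2-1)^2$, and choose $\theta_k=(-1)^{k+1}$. The chain alternates between 1 and 2, so $Q_k=Q_0$ and every M-step is exact. Yet $l(1)\ne l(-1)$ and $l'(\pm1)\ne0$.

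- *Condition* (SAEM3'')2 *follows from* (SAEM3'')1 *and* (SAEM4). If a nonnegative kernel $T$ satisfies $T1\le1-\varepsilon$ and $TW\le\lambda W+b$ with $\lambda<1$, then $T^rW\le\lambda T^{r-1}W+b(1-\varepsilon)^{r-1}$. Hence, for some $\rho<1$,
$$
\|T^ru\|_W\le C\rho^r\|u\|_W. \tag{4}
$$
Apply this to $T=\Pi_\theta-\varepsilon_0p_\theta$, whose powers agree with those of $\Pi_\theta$ on centered functions.

- As in [13], the maximization is exact and stability is not proved for noncompact $\Theta$. Without a sufficient statistic, evaluating $Q_k$ generally requires storing the simulations. We do not claim that the exponent $2/3$ is optimal.

For a sequence $(x_i)$, write
$$
\mathrm{Av}_k(x_i)=\sum_{i=1}^k\gamma_i\prod_{h=i+1}^k(1-\gamma_h)\,x_i .
$$
The total weight tends to 1, and the weight of each fixed index tends to 0. Both proofs use the following lemma, proved in the appendix.

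**Lemma 1.** *Assume* (M1'), (SAEM1) *and* (SAEM3''). *Almost surely on* (C), *the following hold, where convergence of functions is locally uniform.*

1. *The sequence $(Q_k)$ is relatively compact, and $Q_{k'}-Q_k\to0$ whenever $k\to\infty$, $k'\ge k$ and $\sum_{k<i\le k'}\gamma_i\to0$.*
2. *If $\delta(\theta_k,\theta_{k+1})\to0$, then $Q_k-\mathrm{Av}_k(Q(\cdot|\theta_i))\to0$. If in addition $\theta_{k+1}\to\theta^*$ and $\mathrm{Av}_k(\mathrm{KL}(\theta_i,\theta_{k+1}))\to0$ along a subsequence, then $\theta^*\in\mathcal M$.*
3. *If $\theta_{k+1}-\theta_k\to0$, then $\mathrm{Av}_k(\ell_{\theta_i}(z_i)-Q(\theta_i|\theta_i))\to0$.*

Every compact subset of $\Theta$ lies in one of countably many fixed compact sets. We may therefore fix a compact set $K$ and work on the event that $\theta_k\in K$ for all $k$.

**Proof of Theorem 1.** Put $\Gamma_k=\mathrm{Av}_k(d(\theta_i,\theta_{k+1})^2)$. The main step is to show that, from any state, the algorithm has a fixed positive chance either to improve the likelihood or to settle down.

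**Proposition 1.** *Under the assumptions of Theorem 1, there are $C_1$ and $n_0$ with the following property. For each small enough $\eta>0$ there is $c_\eta>0$ such that, for $n\ge n_0$ and on $\{\theta_{n+1}\in K\}$, one of the following events occurs with conditional probability at least $c_\eta$ given $\mathcal F_n$:*

(a) *for some $k>n$, either $\theta_k\notin K$ or $l(\theta_k)>l(\theta_{n+1})+\eta$;*

(b) *$\liminf l(\theta_k)\ge l(\theta_{n+1})-\eta$ and $\limsup\Gamma_k\le C_1\eta$.*

*Proof.* Choose $n_0\ge1$ beyond which $\gamma_k<1$ and the inequalities in (SAEM1') hold. Condition on $\mathcal F_n$, and write $z_i,\theta_i,\gamma_i$ for $z_{n+i},\theta_{n+i},\gamma_{n+i}$. From the first exit from $K$ onward, replace $\theta_i$ by $\theta_1$ in the simulation step. This does not change the probability to be bounded, since (a) has then occurred.

Let $N$ be a large integer, to be chosen in terms of $\eta$. Constants $c,C>0$ may change from line to line. They do not depend on $n$, the past, $\eta$ or $N$.

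*Step 1: the weights.* Put
$$
w_i=\frac{\gamma_i}{\prod_{h=1}^i(1-\gamma_h)},\qquad R_j(\theta)=Q_n(\theta)+\sum_{i=1}^jw_i\ell_\theta(z_i),\qquad a_{i,j}=\frac{w_i}{w_1+\dots+w_j}.
$$
Since $R_j$ is a positive multiple of $Q_{n+j}$, it is maximized by $\theta_{j+1}$ until the exit from $K$. By (SAEM1'), $(w_i)$ is nondecreasing and $(\gamma_i)$ is nonincreasing. Hence
$$
a_{1,j}\le\dots\le a_{j,j}=:\beta_j\le\frac{\gamma_j}{1-(1-\gamma_j)^j}\le\frac1j+\gamma_j\le Cj^{-q}. \tag{5}
$$
The conditions on $q$ and $\kappa$ allow us to fix $\tau>0$ so that
$$
v:=\frac q{2-\kappa}-3\tau>1-q,\qquad \zeta:=\frac{3\kappa}2-1>0 .
$$

*Step 2: an auxiliary law.* On $K$ we have $p_\theta\ge e^{-CW}\mu$. Let $\nu$ be the probability proportional to this lower bound. By (SAEM4), the kernel $T_\theta=\Pi_\theta-\varepsilon\nu$ is nonnegative for some $\varepsilon\in(0,1-\lambda_6)$.

Define a law $\tilde P$ as follows. The variables $z_1,\dots,z_N$ are independent with law $p_{\theta_1}$. For $i>N$ we use the true transition, split as in [18]. That is, we draw $\xi_i\sim\mathrm{Bernoulli}(\varepsilon)$ independently of the past, and then draw $z_i$ from $\nu$ if $\xi_i=1$ and from $T_{\theta_i}(z_{i-1},\cdot)/(1-\varepsilon)$ otherwise. Each $\theta_i$ is the same function of $z_1,\dots,z_{i-1}$ as before.

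Let $\alpha_i$ be the parameter in use at the last regeneration. Thus $\alpha_i=\theta_1$ for $i\le N$. For $i>N$, $\alpha_i=\theta_i$ if $\xi_i=1$, and $\alpha_i=\alpha_{i-1}$ otherwise. For $i>N$ put
$$
D_i=\ell_{\theta_i}-\ell_{\alpha_{i-1}},\qquad D_i^-=\max(-D_i,0),\qquad d_i=d(\theta_i,\alpha_{i-1}),
$$
and set $d_i=0$ for $i\le N$. Finally, define
$$
A_j=\sum_{i\le j}a_{i,j}l(\alpha_i),\qquad \Delta_j(\theta)=\sum_{i\le j}a_{i,j}d(\alpha_i,\theta)^2,\qquad J_j=\sum_{i\le j}a_{i,j}d_i,
$$
$$
u_{\alpha,\theta}=\ell_\theta-\ell_\alpha-p_\alpha(\ell_\theta-\ell_\alpha).
$$

The next lemma is proved in the appendix. It uses only that $(\theta_i)$ is predictable and takes its values in $K$.

**Lemma 2.** *With $\tilde P$-probability at least $1-C/N$, the following hold for all $j\ge N$ and all $\theta\in K$:*
$$
\sum_{i\le j}a_{i,j}u_{\alpha_i,\theta}(z_i)\le C\Big(j^{-\tau}+\max_{i\le j}d_i^{\,\zeta}\Big)\big(\Delta_j(\theta)+J_j\big)+Cj^{-v}, \tag{6}
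$$
$$
J_j\le C\sum_{N<i<j}a_{i,j}\xi_i\xi_{i+1}D_i^-(z_i)+Cj^{-v}, \tag{7}
$$
*and the last $i\in(N,j]$ with $\xi_i=1$, if there is one, satisfies $j-i\le j^\tau$.*

In Steps 3 and 4 we suppose that these conclusions hold and that (a) fails. We deduce (b).

*Step 3: the contribution of the jumps.* We refine the "be the leader" inequality of online learning [12] by keeping its remainder. For $i\ge2$, let $r_i=R_{i-1}(\alpha_i)-R_{i-1}(\alpha_{i-1})$. This is nonnegative, because $\alpha_i$ either equals $\alpha_{i-1}$ or maximizes $R_{i-1}$. Telescoping gives
$$
R_j(\alpha_j)=R_0(\theta_1)+\sum_{i=2}^jr_i+\sum_{i=1}^jw_i\ell_{\alpha_i}(z_i).
$$
Since $R_j(\alpha_j)\le R_j(\theta_{j+1})$ and $R_0(\theta_{j+1})\le R_0(\theta_1)$, it follows that
$$
\sum_{i=2}^jr_i\le\sum_{i=1}^jw_i(\ell_{\theta_{j+1}}-\ell_{\alpha_i})(z_i). \tag{8}
$$

If $\xi_i=\xi_{i+1}=1$, then
$$
r_{i+1}\ge R_i(\alpha_{i-1})-R_i(\theta_i)=-r_i-w_iD_i(z_i).
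$$
Thus $r_i+r_{i+1}\ge w_i\xi_i\xi_{i+1}D_i^-(z_i)$ for all $i>N$. Divide (8) by $w_1+\dots+w_j$. Using (7) on the left, and (2) and (3) on the right, we get
$$
c\big(\Delta_j(\theta_{j+1})+J_j\big)\le l(\theta_{j+1})-A_j+\sum_{i\le j}a_{i,j}u_{\alpha_i,\theta_{j+1}}(z_i)+Cj^{-v}.
$$

Now insert (6). Its first term is absorbed by the left side when $N$ is large and the $d_i$ are small. So there are constants $c_0,d_*>0$ such that, with $\Phi_j(\theta)=l(\theta)-A_j-c_0\Delta_j(\theta)$, for all $j\ge N$,
$$
\max_{i\le j}d_i\le d_*\quad\Longrightarrow\quad\Phi_j(\theta_{j+1})\ge-Cj^{-v}. \tag{9}
$$

*Step 4: induction.* Take $\eta\le c_0d_*^2/8$. We prove that $d_i^2\le8\eta/c_0$ for all $i$. This is trivial for $i\le N$. Suppose that it holds up to some $j\ge N$, so that the conclusion of (9) holds at all times in $[N,j]$. We claim that
$$
\Phi_i(\alpha_i)\ge-Ci^{-v},\qquad N\le i\le j. \tag{10}
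$$

If there is no regeneration in $(N,i]$, then $\alpha_1=\dots=\alpha_i$ and $\Phi_i(\alpha_i)=0$. Otherwise $\alpha_i=\theta_{h+1}$ for some $h\in[N,i)$ with $i-h\le i^\tau+1\le i/2$. By (5),
$$
\sup_K|\Phi_i-\Phi_h|\le C(i-h)\beta_i\le Ci^{-v},
$$
and (10) follows from (9) at time $h$.

For $N<i\le j$, (10) yields
$$
A_i-A_{i-1}=\frac{\beta_i}{1-\beta_i}\big(l(\alpha_i)-A_i\big)\ge-Ci^{-q-v}.
$$
We have $A_N=l(\theta_1)$ and $q+v>1$. Choose $N$, independently of $j$, so that $C\sum_{i>N}i^{-q-v}\le\eta/2$ and the error terms in (9) and (10) are at most $\eta/2$. Then $A_j\ge l(\theta_1)-\eta/2$.

Since (a) fails, $l(\theta_{j+1})$ and $l(\alpha_j)$ are at most $l(\theta_1)+\eta$. Hence (9) and (10) give
$$
\Delta_j(\theta_{j+1})\le2\eta/c_0,\qquad\Delta_j(\alpha_j)\le2\eta/c_0 .
$$
By the triangle inequality, $d_{j+1}^2\le2\Delta_j(\theta_{j+1})+2\Delta_j(\alpha_j)\le8\eta/c_0$. This completes the induction.

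For all $j\ge N$, (9) now gives $l(\theta_{j+1})\ge l(\theta_1)-\eta$. Also, $d(\theta_i,\alpha_i)\le d_i$ for $i>N$, so
$$
\sum_{i\le j}a_{i,j}d(\theta_i,\theta_{j+1})^2\le20\eta/c_0+CN\beta_j .
$$
The left side differs from $\Gamma_{n+j}$ by a term that tends to 0. This proves (b) with $C_1=20/c_0$.

*Step 5: return to the true law.* Take $N$ large enough that the event of Lemma 2 has probability at least $3/4$. By Markov's inequality, there is a level $M=CN$ such that $\tilde P(\max_{1\le i\le N}W(z_i)\le M)\ge3/4$. On $\{W\le M\}$ we have
$$
\Pi_\theta(z,\cdot)\ge\varepsilon\nu\ge c_Mp_{\theta_1}
$$
for all $z$ and all $\theta\in K$, with $c_M>0$ independent of $\theta_1\in K$. The two laws have the same transitions after time $N$. So the true probability of (a) or (b) is at least $c_M^N/2$. ∎

We can now finish the proof of Theorem 1. Fix rational numbers $x$ and $\eta>0$, with $\eta$ small, and an integer $n_1\ge n_0$. Let $H$ be the event that:

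- $\theta_k\in K$ for all $k$, and $l(\theta_k)\le x+\eta$ for all $k>n_1$;
- $l(\theta_k)\ge x$ infinitely often;
- $\liminf l(\theta_k)<x-\eta$ or $\limsup\Gamma_k>C_1\eta$.

If $n\ge n_1$, $\theta_{n+1}\in K$ and $l(\theta_{n+1})\ge x$, then each of (a) and (b) excludes $H$. Therefore, on $H$, we have $P(H|\mathcal F_n)\le1-c_\eta$ infinitely often. Lévy's zero-one law gives $P(H)=0$.

Take the union over $x,\eta,n_1$, and for a given trajectory choose $x<\limsup l(\theta_k)<x+\eta$. Letting $\eta\to0$ shows that $l(\theta_k)$ converges and $\Gamma_k\to0$, almost surely on (C). Moreover,
$$
\mathrm{Av}_k(1)\,d(\theta_k,\theta_{k+1})^2\le2\Gamma_k+2\Gamma_{k-1}\to0,
$$
so $\delta(\theta_k,\theta_{k+1})\to0$ by (SAEM5).

By (SAEM5) again, $\mathrm{KL}$ vanishes wherever $d$ does. By compactness, for each $\epsilon>0$ we have $\mathrm{KL}\le\epsilon+C_\epsilon d^2$ on $K^2$. Hence $\mathrm{KL}(\theta_k,\theta_{k+1})\to0$ and $\mathrm{Av}_k(\mathrm{KL}(\theta_i,\theta_{k+1}))\to0$. Lemma 1(2) shows that every limit point of $(\theta_k)$ belongs to $\mathcal M$. ∎

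**Proof of Theorem 2.** We begin with the last assertion. If (U) fails, Lemma 1(1) gives subsequences along which $Q_k$ and $Q_{k'}$ have the same limit, while their maximizers have distinct limits. The limit function then has two maximizers.

Now suppose that (U) holds. The argument combines an averaged potential, as in fictitious play [16], with the crossing argument of [8]. We have $\theta_{k+1}-\theta_k\to0$, so all parts of Lemma 1 apply. Iterating the inequality $Q_k(\theta_{k+1})\ge Q_k(\theta_k)$ gives
$$
Q_k(\theta_{k+1})\ge\mathrm{Av}_k(\ell_{\theta_i}(z_i))-o(1).
$$
Put $\bar l_k=\mathrm{Av}_k(l(\theta_i))$ and $G_k=l(\theta_{k+1})-\bar l_k$. By Lemma 1 and (2),
$$
G_k\ge\mathrm{Av}_k(\mathrm{KL}(\theta_i,\theta_{k+1}))-o(1),\qquad\bar l_{k+1}-\bar l_k=\gamma_{k+1}G_k .
$$
Together with Lemma 1(2), this gives the following fact.

$(*)$ If $\limsup G_k\le0$ and $\theta_{k+1}\to\theta^*$ along a subsequence, then $\theta^*\in\mathcal M$ and $\bar l_k\to l(\theta^*)$ along it.

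Suppose that $\bar l_k$ does not converge. The compact set $l(\mathcal M\cap K)$ has empty interior. So it misses some closed interval $I$ of positive length lying strictly between $\liminf\bar l_k$ and $\limsup\bar l_k$. By $(*)$, $G_k>0$ for all large $k$ with $\bar l_k\in I$. Since the increments of $\bar l_k$ tend to 0, it cannot cross $I$ downward infinitely often. This is a contradiction, so $\bar l_k$ converges.

Choose positive numbers $\epsilon_k\to0$ with $\epsilon_k^2\ge\sup_{h\ge k}|\bar l_h-\bar l_k|$. Let $k'$ be the first index $h\ge k$ with $G_h\le\epsilon_k$. It exists because $\sum\gamma_i=\infty$, and
$$
\epsilon_k\sum_{k<i\le k'}\gamma_i\le\bar l_{k'}-\bar l_k\le\epsilon_k^2 .
$$
By (U), $\theta_{k'+1}-\theta_{k+1}\to0$. Applying $(*)$ to the indices $k'$ shows that every limit point $\theta^*$ of $(\theta_k)$ lies in $\mathcal M$ and satisfies $l(\theta^*)=\lim\bar l_k$. ∎

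## 4. Applications

In this section $\Theta$ is any compact subset of the natural parameter domain. Measurable maximizers then exist and (C) is certain. We take $\gamma_k=k^{-q}$ with $1/2<q\le1$.

### 4.1. A nonlinear mixed effects model

Consider the logistic growth model
$$
y_{ij}=\frac{z_{i1}}{1+\exp\{(z_{i2}-t_{ij})/\omega\}}+\sigma\varepsilon_{ij},\qquad 1\le i\le n,\quad1\le j\le J.
$$
The $z_i\sim\mathcal N(m,\Sigma)$ and $\varepsilon_{ij}\sim\mathcal N(0,1)$ are independent, and $\theta=(\omega,m,\Sigma,\sigma)$ with $\omega,\sigma>0$ and $\Sigma$ positive definite. The fixed effect $\omega$ puts this model outside the curved exponential family [3]. We update each $z_i$ by a Metropolis–Hastings step with proposal $z_i'\sim\mathcal N(m,\Sigma)$.

Take $W(z)=1+|z|^2$. Then $|\ell_\theta|+|\partial_\theta\ell_\theta|\le CW$ locally uniformly in $\theta$, which gives (M1').

The density of $y$ given $z$ is at most $(2\pi\sigma^2)^{-nJ/2}$. Keeping only the event that all proposals are accepted, we obtain
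$$
\Pi_\theta(z,\cdot)\ge(2\pi\sigma^2)^{nJ/2}e^{l(\theta)}p_\theta\ge\varepsilon_0p_\theta .
$$
On this event the new value of $W$ is $W(z')$, and in all cases it is at most $W(z)+W(z')$. Hence $\Pi_\theta W^r\le(1-\varepsilon_0)W^r+C_rW^{r-1}$ for each integer $r\ge1$, which gives the drift conditions.

The acceptance probabilities are Lipschitz in $\theta$ with constant $C(W(z)+W(z'))$. Integrating against the Gaussian proposal gives $\delta(\theta,\theta')\le C|\theta-\theta'|$. Thus (SAEM3'') and (SAEM4) hold.

For (SAEM5) with $\kappa=1$, it suffices to show that $d(\theta,\theta')\ge c|\theta-\theta'|$ when $B$ is the unit ball. By compactness, this holds if the smooth map $\theta\mapsto\ell_\theta$, with values in $L^1(B)$ modulo constants, is injective and has an injective derivative. All the functions involved are analytic in $z$, so we may check both properties on the whole space.

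Write $g_j(x)=(1+e^{(x-t_{1j})/\omega})^{-1}$. At $z_{12}=x$, the coefficient of $-z_{11}^2/2$ in $\ell_\theta$ is
$$
(\Sigma^{-1})_{11}+\sigma^{-2}\sum_jg_j(x)^2 .
$$
Its limits at $\pm\infty$ determine $(\Sigma^{-1})_{11}$ and $\sigma$. Its rate of convergence at $+\infty$ determines $\omega$. The remaining Gaussian term of $\ell_\theta$ then determines $m$ and $\Sigma$. The same steps apply to a directional derivative, because $\partial_\omega\sum_jg_j^2$ tends to 0 at $\pm\infty$ and is positive for large $x$.

Theorem 1 therefore applies, for every data set. The likelihood converges almost surely, and every limit point interior to $\Theta$ is a stationary point of the likelihood of the original model.

### 4.2. The deconvolution problem with heavy-tailed noise

Let
$$
y_t=\sum_{h=0}^L\varphi_hz_{t-h}+\sigma\varepsilon_t,\qquad L<t\le n,\qquad\theta=(\varphi,\sigma).
$$
The inputs are independent, with a known density on $[0,1]$ that is bounded above and away from zero. Let $\mu$ be their joint law. The noise variables are independent, with any positive $C^\infty$ density.

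For Student noise the model is not a curved exponential family. Indeed, along $z=(x,\dots,x)$, the function $\partial_x\ell_\theta$ is rational with poles that move with $\theta$, so the $\ell_\theta$ span an infinite-dimensional space.

We use the sampler of [13, Sect. 4.1], which visits all coordinates in random order and proposes from the input law. Take $W\equiv1$ and $B=[0,1]^n$. Assumption (M1') is clear. The acceptance probabilities are bounded below, which gives (SAEM4). They depend on $\theta$ only through differences $\ell_\theta(z')-\ell_\theta(z)$, so
$$
\delta(\theta,\theta')\le C\inf_c\|\ell_\theta-\ell_{\theta'}-c\|_\infty . \tag{11}
$$

The Gagliardo–Nirenberg inequality [17] states that, for $u\in C^r([0,1]^n)$,
$$
\|u\|_\infty\le C_r\|u\|_{C^r}^{n/(r+n)}\|u\|_{L^1}^{r/(r+n)} .
$$
Apply it to $u=\ell_\theta-\ell_{\theta'}-c$, where $c$ is a $\mu$-median of $\ell_\theta-\ell_{\theta'}$. This proves (SAEM5) with $\kappa=r/(r+n)$, which is arbitrarily close to 1. Theorem 1 applies, and no identifiability assumption is needed.

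### 4.3. The change-points problem

Here $\mathcal Z=\{0,1\}^{n-1}$ records the positions of the changes. Let $f$ be any positive complete likelihood that is Lipschitz in $\theta$. Let $\Pi_\theta$ be a composition of Metropolis–Hastings steps whose proposals do not depend on $\theta$. Suppose that one of them is an independent proposal with full support.

Then (SAEM4) and (11) hold. Take $W\equiv1$ and $B=\mathcal Z$. All norms on $\mathbb R^{\mathcal Z}$ modulo constants are equivalent, so (SAEM5) holds with $\kappa=1$. Theorem 1 applies even when the M-step is discontinuous, as it can be with robust noise, sparsity constraints or a discrete parameter.

## A. Appendix

**Proof of Lemma 1.** Replacing $\theta_k$ by a fixed point of $K$ from its first exit onward, we may suppose that $(\theta_k)$ is predictable with values in $K$. Then $\sup_kEW^m(z_k)<\infty$ for all $m$. By Kronecker's lemma, $\mathrm{Av}_k(x_i)\to0$ whenever $\sum\gamma_ix_i$ converges. By (SAEM1), this series converges almost surely for martingale differences bounded in $L^2$.

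Let $V=W^2$ and $e_i=V(z_i)-E[V(z_i)|\mathcal F_{i-1}]$, with $e_i=0$ for $i\le0$. The drift condition gives
$$
V(z_i)\le C+\sum_{h\ge0}\lambda_2^he_{i-h}.
$$
Fix $r\ge0$. For each $h$, the series $\sum_i\gamma_ie_{i-r-h}$ converges almost surely. By Doob's inequality, the supremum of its partial sums is bounded in $L^2$, uniformly in $h$. These suprema are therefore almost surely summable against $\lambda_2^h$. By dominated convergence, we can write
$$
V(z_{i-r})\le C+x_i^{(r)}\quad(i\ge r),\qquad\text{with }\sum_i\gamma_ix_i^{(r)}\text{ convergent}, \tag{12}
$$
where $C$ does not depend on $r$.

In particular $\mathrm{Av}_k(W(z_i))$ is bounded. By (M1'), $(Q_k)$ is bounded and equicontinuous on compact sets. On such a set, $|Q_i-Q_{i-1}|=O(\gamma_iW(z_i))$. Part 1 follows from (12) and the Arzelà–Ascoli theorem.

Next let $F_\theta$ be either a fixed function $\ell_{\theta^\circ}$, for part 2, or $\ell_\theta$, for part 3. Put $\bar F_\theta=F_\theta-p_\theta F_\theta$. If $\delta(\theta,\theta')=0$, then $p_\theta=p_{\theta'}$. So, in both cases, continuity and compactness give
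$$
\delta(\theta_k,\theta_{k+1})\to0,\qquad\|\bar F_{\theta_{k+1}}-\bar F_{\theta_k}\|_W\to0 .
$$

Fix $r\ge1$. For $i\ge r$, let $\theta'=\theta_{i-r+1}$, which is $\mathcal F_{i-r}$-measurable, and let $g_h=\Pi_{\theta'}^h\bar F_{\theta'}$. Then
$$
\bar F_{\theta'}(z_i)=g_r(z_{i-r})+\sum_{h=0}^{r-1}\big[g_h(z_{i-h})-\Pi_{\theta_{i-h}}g_h(z_{i-h-1})\big]+\sum_{h=0}^{r-1}(\Pi_{\theta_{i-h}}-\Pi_{\theta'})g_h(z_{i-h-1}).
$$
The first term is at most $C\rho_rW(z_{i-r})$ in absolute value. For fixed $h$, the brackets are martingale differences bounded in $L^2$. Each term of the last sum is $o(1)V(z_{i-h-1})$. Replacing $\theta'$ by $\theta_i$ on the left costs $o(1)W(z_i)$. Thus (12) gives $\limsup_k|\mathrm{Av}_k(\bar F_{\theta_i}(z_i))|\le C\rho_r$, and we let $r\to\infty$.

This proves part 3. Taking $\theta^\circ$ in a countable dense set and using equicontinuity proves the first assertion of part 2.

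Finally, $\mathrm{KL}(\theta',\theta'')=0$ implies $Q(\cdot|\theta')=Q(\cdot|\theta'')$. So on compact sets, for each $\epsilon>0$,
$$
|Q(\theta|\theta')-Q(\theta|\theta'')|\le\epsilon+C_\epsilon\mathrm{KL}(\theta',\theta'').
$$
Along the subsequence in part 2, it follows that $Q_k\to Q(\cdot|\theta^*)$ locally uniformly. Since $\theta_{k+1}$ maximizes $Q_k$, we get $\theta^*\in\mathcal M$. ∎

**Proof of Lemma 2.** We use a self-normalized martingale inequality (see [4]). Let $X_i$ be square-integrable martingale differences, and let $S=\sum_i(X_i^2+E[X_i^2|\text{past}])$. For deterministic $t,L>0$,
$$
P\Big(\sum_iX_i>tS+L/t\Big)\le e^{-L}. \tag{13}
$$
Indeed, $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$, so $E\exp(t\sum X_i-t^2S/2)\le1$.

We work under $\tilde P$, with the filtration $\mathcal G_i$ generated by the $z_h$ and $\xi_h$ for $h\le i$. Fix $j\ge N$, and write $a_i=a_{i,j}$, $\beta=\beta_j$ and $L=j^\tau$. Note that $\beta L^2\le Cj^{-v}$. It suffices to show that the assertions at time $j$ fail with probability at most $Cj^{-2}$.

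The assertion on the last regeneration fails with probability at most $(1-\varepsilon)^L$. The drift conditions bound every moment of $W(z_i)$, uniformly in $i\ge1$ and $N$. So, outside an event of probability $Cj^{-2}$,
$$
\max_{1\le i\le j}W(z_i)^{12}\le L. \tag{14}
$$
We always apply (13) to the untruncated variables, and use (14) only afterwards, to bound $S$. Fix $\theta\in K$ for now, and put $x_i=d(\alpha_i,\theta)$.

*A weighted occupation bound.* Let $Y_i=x_i^2W(z_i)^6$ and $Y_0=0$. Given $\mathcal G_{i-1}$ and $\xi_i$, the value of $x_i$ is known, and it equals $x_{i-1}$ if $\xi_i=0$. (For $i\le N$ there is no $\xi_i$ to condition on.) With $\lambda'=\lambda_6/(1-\varepsilon)<1$, we have
$$
\tilde E[Y_i|\mathcal G_{i-1},\xi_i]\le\lambda'Y_{i-1}+Cx_i^2 .
$$
For the differences $a_i(Y_i-\tilde E[Y_i|\mathcal G_{i-1},\xi_i])$, (14) gives $S\le C\beta L\Delta_j(\theta)$. By (5) and (14), $\sum a_iY_{i-1}\le\sum a_iY_i+C\beta L$. Applying (13) with $t=1/(\beta L)$, we obtain
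$$
\sum_{i\le j}a_iY_i\le C\Delta_j(\theta)+C\beta L^2. \tag{15}
$$

*Proof of* (6). For $\alpha\in K$, put $\hat u_\alpha=\sum_{r\ge0}T_\alpha^ru_{\alpha,\theta}$. By (4) and (SAEM5),
$$
\hat u_\alpha-T_\alpha\hat u_\alpha=u_{\alpha,\theta},\qquad\|u_{\alpha,\theta}\|_W+\|\hat u_\alpha\|_W\le Cd(\alpha,\theta)^\kappa .
$$
Integrating the first identity against $p_\alpha$ gives $\varepsilon\nu(\hat u_\alpha)=0$. This is why changing $\alpha$ at a regeneration creates no bias. Precisely, let $U_i=\hat u_{\alpha_i}(z_i)$. For $i\ge N$,
$$
\tilde E[U_{i+1}|\mathcal G_i]=T_{\theta_{i+1}}\hat u_{\alpha_i}(z_i)=U_i-u_{\alpha_i,\theta}(z_i)+B_i,\qquad B_i:=(\Pi_{\theta_{i+1}}-\Pi_{\alpha_i})\hat u_{\alpha_i}(z_i).
$$
Summation by parts, with (5) and (14), gives
$$
\sum_{i\le j}a_iu_{\alpha_i,\theta}(z_i)\le X+\sum_{N\le i<j}a_iB_i+C\beta L, \tag{16}
$$
where
$$
X=\sum_{i<N}a_iu_{\theta_1,\theta}(z_i)+\sum_{N\le i<j}a_i\big(U_{i+1}-\tilde E[U_{i+1}|\mathcal G_i]\big).
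$$

The variable $X$ is a sum of martingale differences, since the first draws have law $p_{\theta_1}$. As $x_{i+1}\le x_i+d_{i+1}$, (14) gives
$$
S\le C\beta L\sum_{i<j}a_i(x_i+d_{i+1})^{2\kappa}.
$$
Put $s=j^{-q/(2-\kappa)}$, so that $\beta\le Cs^{2-\kappa}$ and $sL^3=j^{-v}$. Use the inequality $x^{2\kappa}\le s^\kappa+s^{\kappa-1}x^2$, and apply (13) with $t=1/(sL^2)$. Since $d$ is bounded on $K^2$ and $a_i\le a_{i+1}$, we get
$$
X\le CL^{-1}\big(\Delta_j(\theta)+J_j\big)+Cj^{-v}. \tag{17}
$$

For the bias, (SAEM5), the weighted arithmetic-geometric mean inequality and $4/\kappa\le6$ give
$$
|B_i|\le Cd_{i+1}^\kappa x_i^\kappa W(z_i)^2=Cd_{i+1}^{\,\zeta}\big(x_i^2W(z_i)^{4/\kappa}\big)^{\kappa/2}d_{i+1}^{1-\kappa/2}\le Cd_{i+1}^{\,\zeta}(Y_i+d_{i+1}).
$$
Together with (15)–(17), this proves (6) for the fixed $\theta$, on (14) and outside an event of probability $2e^{-L}$.

Take a union bound over a $1/j$-net of $K$ with at most $Cj^p$ points. On (14), moving $\theta$ by at most $1/j$ changes both sides of (6) by at most $CL/j\le Cj^{-v}$. So (6) holds on all of $K$.

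*Proof of* (7). For $N<i<j$, put
$$
\bar D_i=\nu(|D_i|\mathbb 1_B),\qquad Z_i=\xi_i\xi_{i+1}D_i^-(z_i)\mathbb 1_B(z_i),\qquad Z_i'=2\varepsilon^{-2}Z_i+\varepsilon^{-1}\xi_i\nu(D_i\mathbb 1_B).
$$
These variables are bounded. We have $d_i\le C\bar D_i$, because $\nu\ge c\mu$ on $B$. The identity $|D_i|=2D_i^-+D_i$ gives $\tilde E[Z_i'|\mathcal G_{i-1}]=\bar D_i$.

Since $Z_i'$ is $\mathcal G_{i+1}$-measurable, the variables $a_i(\bar D_i-Z_i')$ are martingale differences along the even indices, and also along the odd indices. In each case $S\le C\beta\sum a_i(\bar D_i+Z_i)$. Apply (13) to both, with $t=c/\beta$ and $c$ small. Outside an event of probability $2e^{-L}$,
$$
\sum_{N<i<j}a_i(\bar D_i-Z_i')\le\frac12\sum_{N<i<j}a_i(\bar D_i+Z_i)+C\beta L .
$$

Finally, $\xi_iD_i=\ell_{\alpha_i}-\ell_{\alpha_{i-1}}$. Summation by parts and (5) show that $\sum a_i\xi_i\nu(D_i\mathbb 1_B)=O(\beta)$. Hence $\sum a_i\bar D_i\le C\sum a_iZ_i+C\beta L$. Adding the last term $a_jd_j\le C\beta$ proves (7).

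The total failure probability at time $j$ is at most $Cj^{-2}+(1-\varepsilon)^L+Cj^pe^{-L}\le Cj^{-2}$. Summing over $j\ge N$ completes the proof. ∎

## References

[1] S. Allassonnière, E. Kuhn and A. Trouvé, Construction of Bayesian deformable models via a stochastic approximation algorithm: a convergence study. *Bernoulli* **16** (2010) 641–678.

[2] C. Andrieu and M. Vihola, Markovian stochastic approximation with expanding projections. *Bernoulli* **20** (2014) 545–585.

[3] C. Baey, M. Delattre, E. Kuhn, J.-B. Leger and S. Lemler, Efficient preconditioned stochastic gradient descent for estimation in latent variable models. arXiv:2306.12841 (2023).

[4] B. Bercu and A. Touati, Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* **18** (2008) 1848–1869.

[5] Z. Chen and S.T. Maguluri, Non-asymptotic convergence of stochastic iterative algorithms: a Lyapunov framework. arXiv:2605.31309 (2026).

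[6] V. Debavelaere and S. Allassonnière, On the curved exponential family in the Stochastic Approximation Expectation Maximization algorithm. *ESAIM: PS* **25** (2021) 408–432.

[7] V. Debavelaere, S. Durrleman and S. Allassonnière, On the convergence of stochastic approximations under a subgeometric ergodic Markov dynamic. *Electron. J. Statist.* **15** (2021) 1583–1609.

[8] B. Delyon, M. Lavielle and E. Moulines, Convergence of a stochastic approximation version of the EM algorithm. *Ann. Statist.* **27** (1999) 94–128.

[9] A.P. Dempster, N.M. Laird and D.B. Rubin, Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. Ser. B* **39** (1977) 1–38.

[10] G. Fort, E. Moulines, A. Schreck and M. Vihola, Convergence of Markovian stochastic approximation with discontinuous dynamics. *SIAM J. Control Optim.* **54** (2016) 866–893.

[11] S. Gruffaz, K. Kim, A.O. Durmus and J.R. Gardner, Stochastic approximation with biased MCMC for expectation maximization. *AISTATS*, PMLR **238** (2024).

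[12] A. Kalai and S. Vempala, Efficient algorithms for online decision problems. *J. Comput. System Sci.* **71** (2005) 291–307.

[13] E. Kuhn and M. Lavielle, Coupling a stochastic approximation version of EM with an MCMC procedure. *ESAIM: PS* **8** (2004) 115–131.

[14] H. Lyu, Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates. arXiv:2201.01652 (2022).

[15] J. Mairal, Stochastic majorization-minimization algorithms for large-scale optimization. arXiv:1306.4650 (2013).

[16] D. Monderer and L.S. Shapley, Fictitious play property for games with identical interests. *J. Econom. Theory* **68** (1996) 258–265.

[17] L. Nirenberg, On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa* **13** (1959) 115–162.

[18] E. Nummelin, A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* **43** (1978) 309–318.

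[19] G.O. Roberts and J.S. Rosenthal, Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.* **44** (2007) 458–475.
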